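# Corrected GNN Propagation Recovers Communities from Constant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized corrected propagation removes the degree-stationary direction of $D^{-1/2}AD^{-1/2}$. That direction is not the constant vector, so a constant feature survives the correction. We ask what becomes of it. In the balanced two-class block model, where all nodes have the same expected degree, we prove that it turns into the class labels: the signs of $\widehat A^k\mathbf 1$ recover both classes exactly, without features, random initialization or training. This holds down to the information-theoretic threshold for exact recovery, once $(c\gamma^2d)^k\gg n\log n$, where $d$ is the mean degree and $\gamma$ is the graph signal. On dense graphs two layers suffice. The depth is optimal for fixed $\gamma$: if $(Cd)^k\ll n$, no $k$-layer message-passing network beats random guessing without informative features. For $d=n^a$ with $1/a\notin\mathbb Z$, the optimal depth is exactly $\lceil 1/a\rceil$. We also treat arbitrary uncentered Gaussian features. A fixed readout of deep corrected propagation then labels either every node correctly or every node incorrectly, and we compute the probability of each outcome.

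## 1 Introduction

Wang, Baranwal and Fountoulakis (2024) proposed to counter oversmoothing by deleting the top eigenvector of the propagation matrix. For the normalization used in GCNs, this gives

$$
\widehat A=D^{-1/2}AD^{-1/2}-\frac{D^{1/2}\mathbf 1\mathbf 1^\top D^{1/2}}{\mathbf 1^\top D\mathbf 1}.
$$

Chen, Li, Qin and Hou (2026) proved that $\widehat A^kX$ is linearly separable in the Contextual Stochastic Block Model (CSBM) when the features $X$ are sufficiently informative. Their theorem assumes that the two class means sum to zero. The assumption has content, because $\widehat A$ annihilates $D^{1/2}\mathbf 1$ and not $\mathbf 1$. Any offset shared by all nodes is passed on to later layers.

This paper determines what the network does with that offset. The extreme case is the input $\mathbf 1$, a standard choice for graphs without features. One would expect $\widehat A^k\mathbf 1$ to be useless. The two classes are exchangeable, and the large-graph limit of a GNN with constant input is constant on this model (Keriven, Bietti and Vaiter, 2021).

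In fact $\widehat A^k\mathbf 1$ finds the classes. By chance, one class contains slightly more edges than the other. The correction turns the constant input into a vector of degree fluctuations, and this vector carries a trace of the imbalance. Each layer amplifies the trace relative to the other fluctuations until it decides the sign at every node. The contributions are as follows.

- **Exact recovery from a constant input.** The signs of $\widehat A^k\mathbf 1$ give the partition at all large enough depths, down to the information-theoretic threshold (Theorem 4.3).
- **Optimality of the depth.** At every density $d\ge\log n$, no message-passing network beats chance until its receptive field approaches the size of the graph (Theorem 4.5 and Corollary 4.6).
- **Uncentered features.** For general class means, deep propagation separates the classes, and an explicit Gaussian law governs which class receives the positive sign (Theorem 4.7).

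## 2 Related Work

**GNNs without features.** Chen, Li and Bruna (2019) trained GNNs with degree inputs for community detection and reported good empirical performance. Convergence theorems point the other way. Keriven, Bietti and Vaiter (2021) show that limiting GNNs with constant input fail on block models of constant expected degree, and they add node identifiers to repair this. Adam-Day et al. (2024) prove related convergence laws for graph classifiers. Our results are consistent with these theorems. The entries of $\widehat A^k\mathbf 1$ tend to zero, and the labels are carried by their signs.

**Power iterations and eigenvectors.** Becchetti et al. (2017) analyze neighborhood averaging from independent random signs. Wang, Zhou and So (2020) reach the exact-recovery threshold with randomly initialized orthogonal iterations followed by projected power iterations. In both, an independent random start supplies the initial overlap with the class eigenvector. Our start is deterministic, and its overlap is a nonlinear function of the graph. Abbe et al. (2018) remark that degree statistics can be used to name the two communities.

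Deng, Ling and Strohmer (2021) proved that the second eigenvector of the normalized operator recovers the classes at logarithmic degree, building on the leave-one-out method of Abbe et al. (2020). Lemma B.7(a) is a version of their result, reproved here for our whole parameter range.

**Limits of local algorithms.** Kanade, Mossel and Schramm (2014) record that algorithms of radius $o(\log n)$ cannot find communities in sparse block models. The argument uses disjointness of typical neighborhoods, which fails once $d^k\gg\sqrt n$. Our lower bound covers the overlapping range. It uses path coupling (Bubley and Dyer, 1997) and the principle that a contracting coupling bounds a spectral gap (Chen, 1998). Averages of conditional expectations also appear in the work of Galicza and Pete (2024), there for sets chosen independently of the input.

**Corrected propagation and the closest prior work.** The CSBM was studied by Deshpande et al. (2018). Wang et al. (2024) prove exact recovery for the unnormalized corrected operator when $np\ge\log^3n$. Chen et al. (2026) treat $\widehat A$ when $np\ge C\log^Bn$ with $B>4$. Both require a feature signal-to-noise ratio of order at least $\sqrt{\log n/n}$, and both restrict the depth to $O(\log n)$. We are not aware of an earlier recovery guarantee for propagation of a constant input in the symmetric model.

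## 3 Preliminaries

The graph has vertex set $[n]$, adjacency matrix $A$, degrees $d_u$ and degree matrix $D$. We write $N=D^{-1/2}AD^{-1/2}$, and $e(U)$ for the number of edges inside $U$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{L^r}$ is the $L^r$ norm of a random variable. The standard normal distribution function is $\Phi$. "With high probability" means with probability $1-o(1)$. The notation $O_P$ and $o_P$ refers to bounds in probability.

## 4 Main Results

**Definition 4.1.** In the two-class CSBM, $[n]$ is split into classes $S,T$ of size $n/2$, with labels $y_u=1$ on $S$ and $y_u=-1$ on $T$. Pairs are joined independently, with probability $p$ within a class and $q$ across classes. Independently of the graph, the rows of $X\in\mathbb R^{n\times m}$ are independent, with law $\mathcal N(\mu,\sigma^2I)$ on $S$ and $\mathcal N(\nu,\sigma^2I)$ on $T$. We set

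$$
d=\frac{n(p+q)}2,\qquad \gamma=\frac{p-q}{p+q}.
$$

The starting point is the following result.

**Theorem 4.2 (Chen et al., 2026).** *Fix $B>4$. Suppose $\mu+\nu=0$, $p\ge C\log^Bn/n$, $k\le c\log n$ and $\gamma\ge Ck\sqrt{\log n/(np)}$. With high probability the rows of $\widehat A^kX$ are linearly separable if*

$$
\frac{\|\mu-\nu\|}{\sigma}\ge C\max\left\{\sqrt{\frac{\log n}{n}},\ \Big(\frac C\gamma\sqrt{\frac{\log n}{np}}\Big)^k\sqrt{\log n}\right\}.
$$

Our standing assumption is that, for a fixed $\epsilon>0$,

$$
0<q<p\le1-\epsilon,\qquad n(\sqrt p-\sqrt q)^2\ge(2+\epsilon)\log n. \tag{A}
$$

When $p,q=\Theta(\log n/n)$, the constant $2$ is the threshold for exact recovery by any algorithm (Abbe, Bandeira and Hall, 2016; Mossel, Neeman and Sly, 2016). From now on, $c$ and $C$ are positive constants that depend only on $\epsilon$.

**Theorem 4.3 (Exact recovery from constant features).** *Assume (A). There is $c>0$ such that, for every sequence $\omega_n\to\infty$, the following statements hold with high probability.*

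1. *For all $k$ with $(c\gamma^2d)^k\ge\omega_n\,n\log n$,*
$$
\operatorname{sign}\big(\widehat A^k\mathbf 1\big)=\operatorname{sign}\big(e(T)-e(S)\big)\,y .
$$
2. *For all $k$ with $(c\gamma^2d)^k\ge\omega_n\,n$, this identity holds at all but $o(n)$ nodes.*

Thus the class with fewer internal edges receives the positive sign. For constant $p$ and $q$, exact recovery occurs at every depth $k\ge2$.

**Proof roadmap and key technical estimate.** Let $(\lambda,v)$ be the top eigenpair of $\widehat A$, with $\|v\|=1$ and $\langle v,y\rangle>0$. Then $\lambda\sim\gamma$ and $y_uv_u\ge c/\sqrt n$ for every $u$. The central estimate is

$$
\langle v,\mathbf 1\rangle=\frac{e(T)-e(S)}{d\sqrt n}+o_P\big(d^{-1/2}\big). \tag{Key}
$$

The leading term is asymptotically normal, of order $d^{-1/2}$. Standard eigenvector perturbation bounds control the error in (Key) only to order $\sqrt n/(\gamma d)$, which is too large by a factor of at least $\sqrt{n/d}$. We recover the missing cancellation from the symmetry between the classes and a variance bound for a resolvent (Lemma B.5).

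The remaining eigenvectors contribute at most $d^{-1/2}(C/\sqrt d)^k\sqrt{\log n}$ to each coordinate at the relevant depths (Lemma B.4). Both estimates follow from one moment bound for the matrix $zD-(A-\mathbb EA)$, suitably rescaled. This matrix is linear in the edges, so the degree normalization never has to be expanded.

We next show that no architecture does better with fewer layers.

**Definition 4.4.** Give the nodes i.i.d. marks, independent of the graph. The *view* of $u$ at depth $k$ consists of all edges with an endpoint within distance $k$ of $u$, together with the marks of all nodes within distance $k$ of $u$. A *depth-$k$ score* assigns to each $u$ a real number $\phi_u$ by applying one measurable function to the isomorphism type of this rooted view. Its *accuracy* is the largest fraction of nodes labeled correctly by thresholding $\phi$. The threshold and the orientation may be chosen after seeing the labels.

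This includes every $k$-layer message-passing network with constant, degree-based or random inputs, whatever its width and nonlinearities. It also includes corrected propagation, because

$$
\frac{(\widehat A^k\mathbf 1)_u}{\sqrt{d_u}}=\frac{(N^k\mathbf 1)_u}{\sqrt{d_u}}-\frac{\sum_i\sqrt{d_i}}{\sum_id_i}
$$

is a depth-$k$ score minus a global threshold.

**Theorem 4.5 (Depth lower bound).** *Let $p>q$ and $d\ge\log n$. For every $k\ge1$, every depth-$k$ score has expected accuracy at most*

$$
\frac12+C\Big(\frac{(Cd)^k}{n}\Big)^{1/6}.
$$

**Corollary 4.6 (Optimal depth).** *Assume (A) and $\log(1/\gamma)=o(\log d)$.*

1. *Let $d=n^{a+o(1)}$ with $0<a<1$ and $1/a\notin\mathbb Z$. At depth $\lceil1/a\rceil$, the signs of $\widehat A^k\mathbf 1$ recover the partition exactly with high probability. At any smaller depth, every score has expected accuracy $\frac12+o(1)$.*
2. *Let $d=n^{o(1)}$ and fix $\eta>0$. The first conclusion holds for $k\ge(1+\eta)\log n/\log d$, and the second for $k\le(1-\eta)\log n/\log d$.*

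For fixed $k$ and $\gamma$, the two theorems locate the transition from chance to almost exact recovery at $d^k\asymp n$.

The last result returns to the CSBM and drops the centering assumption.

**Theorem 4.7 (Uncentered features).** *Assume (A), and let $\mu,\nu$ and $\sigma\ge0$ be arbitrary. For a deterministic unit vector $w\in\mathbb R^m$, put*

$$
\mu_0=\frac{w^\top(\mu+\nu)}2,\qquad \rho=\frac{w^\top(\mu-\nu)}2,\qquad \Sigma^2=\sigma^2+\mu_0^2\,\frac{np(1-p)}{4d^2},
$$

*and suppose $\Sigma>0$. There is a random sign $\iota$ such that, with high probability, $\operatorname{sign}(\widehat A^kXw)=\iota\,y$ for all $k$ in Theorem 4.3(1). Moreover,*

$$
\mathbb P(\iota=1)=\Phi\big(\rho\sqrt n/\Sigma\big)+o(1).
$$

At these depths, separability needs neither centering nor a lower bound on the feature signal. Centering matters for the orientation, where the offset acts as additional Gaussian noise with standard deviation of order $|\mu_0|/\sqrt d$. If $|\mu_0|\gg|\rho|\sqrt{nd}$, the readout along $\mu-\nu$ misclassifies every node with probability tending to $1/2$, even when $\sigma=0$.

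## 5 Discussion and Limitations

The mechanism relies on the irregularity of the graph. On a regular graph $\widehat A\mathbf 1=0$. In the block model, the degree fluctuations are small but have the right size to act as a random initialization.

The results are asymptotic, concern two balanced classes, and are not accompanied by experiments. The upper and lower depth bounds need not match when $\gamma$ is polynomially small in $d$. Theorem 4.5 permits one global threshold, but not arbitrary global readouts between nonlinear layers. Theorem 4.7 concerns large depth and does not replace the shallow-depth trade-off in Theorem 4.2.

## 6 Conclusion and Future Work

The part of a constant feature that survives the stationary correction is enough to recover the classes exactly. For fixed $\gamma$, no message-passing network without informative features can do so with asymptotically fewer layers. Natural next problems are the limiting accuracy in the window $d^k\asymp n$, and the number of degree-based inputs needed when there are more than two classes.

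## Appendix A Mathematical Tools

Throughout the appendices $n$ is large. We use $np\le2d$ without comment.

**Theorem A.1 (Lei and Rinaldo, 2015, Theorem 5.2).** *If $d\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt d$ with probability at least $1-n^{-10}$.*

**Theorem A.2 (Rosenthal's inequality; Pinelis, 1994).** *For independent centered complex variables $\xi_i$ and $r\ge2$, with an absolute constant $C$,*

$$
\Big\|\sum\xi_i\Big\|_{L^r}\le C\sqrt r\Big(\sum\mathbb E|\xi_i|^2\Big)^{1/2}+Cr\Big(\sum\mathbb E|\xi_i|^r\Big)^{1/r}.
$$

**Theorem A.3 (Efron–Stein inequality).** *Let $A^{ij}$ be $A$ with the pair $\{i,j\}$ flipped. Every complex function $F$ of the graph satisfies*

$$
\operatorname{Var}F\le p\sum_{i<j}\mathbb E|F(A^{ij})-F(A)|^2 .
$$

**Lemma A.4.** *Fix a node $u$, a real vector $w$, and numbers $b\ge\|w\|_\infty$ and $t>0$. With probability at least $1-2n^{-10}$,*

$$
\Big|\sum_{i\ne u}(A_{ui}-\mathbb EA_{ui})w_i\Big|\le\frac{10\,b\log n}{t}+\frac{p\|w\|^2te^t}{b}.
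$$

*Proof.* We have $\log\mathbb Ee^{\theta(A_{ui}-\mathbb EA_{ui})}\le p\theta^2e^{|\theta|}$. Take $\theta=\pm tw_i/b$ and apply Markov's inequality. ∎

## Appendix B Additional Preliminaries and Lemmas

We assume (A) until the end of Lemma B.7. The quantity $I=\frac n2(\sqrt p-\sqrt q)^2$ satisfies $\gamma^2d/2\le I\le\gamma^2d$. Hence

$$
d\ge\gamma^2d\ge I\ge(1+\epsilon/2)\log n .
$$

Define

$$
\bar A=\frac dn\big(\mathbf 1\mathbf 1^\top+\gamma yy^\top\big),\qquad H=\frac{A-\bar A}{\sqrt d}.
$$

The matrices $\bar A$ and $\mathbb EA$ agree off the diagonal, and $(H\mathbf 1)_u=(d_u-d)/\sqrt d$.

**Lemma B.1 (The good event).** *There are constants $C_0\ge2$ and $c_0\in(0,1/2]$ such that the event $\mathcal G$ on which the following statements hold has probability $1-o(1)$. Statement (a) alone has probability at least $1-n^{-10}$.*

- (a) $\|H\|\le C_0-1$.
- (b) $\|H\mathbf 1\|_\infty+\|Hy\|_\infty\le C\sqrt{\log n}$.
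- (c) $c_0d\le d_u\le d/c_0$ *for all* $u$.
- (d) $y_u(Ay)_u\ge c\gamma d$ *for all* $u$.

*Proof.* Part (a) is Theorem A.1. Part (b) and the upper bound in (c) follow from Lemma A.4 with $b=1$ and $t=\sqrt{\log n/d}$. For the lower bound in (c), Chernoff's inequality gives

$$
\mathbb P(d_u\le c_0d)\le\exp\big(1-d(1-e^{-t}-tc_0)\big).
$$

This is $o(1/n)$ if $t$ is a large constant and $c_0$ is then chosen small.

For (d), note that

$$
\log\mathbb Ee^{-ty_u(Ay)_u}\le1+\tfrac n2\big(pe^{-t}+qe^t-p-q\big).
$$

Take $t=\min\{\frac12\log(p/q),t_0\}$ for a large constant $t_0$, so that $t\le C(t_0)\gamma$. In the first case the right side equals $1-I$. In the second case $qe^t\le pe^{-t}$, so it is at most $1-(1-2e^{-t_0})d$. In both cases it is at most $1-(1-2e^{-t_0})I$. Since $t\gamma d\le2C(t_0)I$, part (d) fails at a given node with probability $o(1/n)$ when $c$ is small. ∎

**The resolvent.** Let $\ell(t)$ be the point of $[c_0,1/c_0]$ nearest to $t/d$, and let $\Lambda=\operatorname{diag}(\ell(d_u))$. On $\mathcal G$ we have $\Lambda=D/d$. Put $\zeta_0=c_0/(4C_0)$ and $\mathcal E=\{\|H\|\le C_0\}$. For complex $|\zeta|\le\zeta_0$, define

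$$
Q(\zeta)=(\Lambda-\zeta H)^{-1}\ \text{ on }\mathcal E,\qquad Q(\zeta)=0\ \text{ otherwise}.
$$

The matrix $Q$ is symmetric, is analytic in $\zeta$ near this disc, and has norm at most $2/c_0$.

Call a vector $h$ *admissible* if $h_u=\varphi(d_u)$ for all $u$, or $h_u=y_u\varphi(d_u)$ for all $u$. Here $\varphi$ is deterministic and $(C/\sqrt d)$-Lipschitz, with $|\varphi(d)|\le C$. We use five admissible vectors:

$$
\mathbf 1,\qquad y,\qquad \Lambda^{1/2}y,\qquad H\mathbf 1,\qquad g:=\sqrt d\,(\Lambda^{1/2}-\Lambda)\mathbf 1 .
$$

For $U\subset[n]$ with $|U|\le\lceil\log_2n\rceil$, a superscript $U$ refers to the graph with $U$ deleted. Thus $H^U$ is a principal submatrix, and $\Lambda^U,h^U$ are computed from the degrees $d^U_i$ in the smaller graph. Let $\mathcal E^U=\{\|H^U\|\le C_0\}$ and $x^U=Q^U(\zeta)h^U$. The events $\mathcal E^U$ increase with $U$.

We have $d^U_i-d=\sqrt d\,(H^U\mathbf 1)_i+O(|U|p)$ and $|U|p\le\sqrt d$. Also $\sqrt{d_i^U}\le\sqrt d\,\|H^U\|+p\sqrt n$. Hence on $\mathcal E^U$,

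$$
\|h^U\|+\|x^U\|\le C\sqrt n,\qquad \max_id^U_i\le Cd. \tag{1}
$$

**Lemma B.2 (Deleting one node).** *Let $u\notin U$ and $U'=U\cup\{u\}$. Write $x=x^U$ and $x'=x^{U'}$, and let a tilde denote restriction to $[n]\setminus U'$. On $\mathcal E^U$,*

$$
\|\tilde x-x'\|\le\frac2{c_0}\Big(\|\tilde h^U-h^{U'}\|+C_0|\zeta||x_u|+Y\Big),\qquad Y:=\frac1d\Big(\sum_{i\notin U'}A_{ui}|x'_i|^2\Big)^{1/2}, \tag{2}
$$

$$
|x_u|\le C\Big(1+|h^U_u|+\Big|\sum_{i\notin U'}H_{ui}x'_i\Big|+\Big|\sum_{i\notin U'}H_{ui}|x'_i|\Big|\Big). \tag{3}
$$

*Proof.* Subtracting the equations for $x$ and $x'$ on the rows outside $U'$ gives

$$
(\tilde\Lambda^U-\zeta H^{U'})(\tilde x-x')=\tilde h^U-h^{U'}+\zeta x_u\tilde H_{\cdot u}-(\tilde\Lambda^U-\Lambda^{U'})x'.
$$

The $i$th diagonal entry of $\tilde\Lambda^U-\Lambda^{U'}$ lies in $[0,A_{ui}/d]$. This proves (2).

Row $u$ of the equation for $x$ reads

$$
(\Lambda^U_{uu}-\zeta H_{uu})x_u=h^U_u+\zeta\sum_iH_{ui}x_i'+\zeta\sum_iH_{ui}(\tilde x-x')_i .
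$$

The coefficient on the left has modulus at least $c_0/2$. Bound the last sum by $C_0\|\tilde x-x'\|$ and insert (2). The resulting multiple of $|x_u|$ is at most $c_0|x_u|/8$, so it can be absorbed. Finally, (1) gives $\|\tilde h^U-h^{U'}\|\le C\sqrt{d^U_u/d}\le C$ and

$$
Y\le\frac1d\sum_iA_{ui}|x_i'|\le\Big|\sum_iH_{ui}|x_i'|\Big|+C .
$$

This proves (3). ∎

**Lemma B.3 (Coordinate moments).** *Let $h$ be admissible. Let $r=4$ or $r=\min\{\log n,c\sqrt d\}$, where $c$ is small. For all $u$ and $|\zeta|\le\zeta_0$,*

$$
\|(Q(\zeta)h)_u\|_{L^r}\le C\sqrt r .
$$

*Moreover, with probability at least $1-1/n$,*

$$
\sup_{|\zeta|\le\zeta_0/2}\|Q(\zeta)h\|_\infty\le CL,\qquad L:=\sqrt{\log n}\,\exp\big(C\log n/\sqrt d\big). \tag{4}
$$

*Proof.* Let $\kappa_t$ be the maximum of $\|x^U_u\|_{L^r}$ over $|U|=t$ and $u\notin U$. In (3), the variables $H_{ui}$ are independent, centered and independent of $x'$. They satisfy $\mathbb E|H_{ui}|^r\le pd^{-r/2}$ and $\mathbb EH_{ui}^2\le2/n$. Also $\|x'\|\le C\sqrt n$ always.

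Apply Theorem A.2 conditionally on $x'$, and then average. Each of the two sums in (3) has $L^r$ norm at most

$$
C\sqrt r+Cr(2d)^{1/r}d^{-1/2}\kappa_{t+1}.
$$

The factor $r(2d)^{1/r}d^{-1/2}$ is $o(1)$ when $r=4$. For the other choice of $r$ we have $r\ge\log d$, so the factor is at most $2ec$. Theorem A.2 applied to $d_u^U$ also gives $\|h^U_u\|_{L^r}\le C\sqrt r$.

For small $c$ we conclude that $\kappa_t\le C\sqrt r+\kappa_{t+1}/2$. By (1), $\kappa_t\le C\sqrt n$ for every $t$. Iterating $\lceil\log_2n\rceil$ times gives $\kappa_0\le C\sqrt r$.

By Cauchy's formula, $\sup_{|\zeta|\le\zeta_0/2}|(Qh)_u|$ is at most twice the mean of $|(Qh)_u|$ on the circle $|\zeta|=\zeta_0$. Its $L^r$ norm is therefore at most $C\sqrt r$. Markov's inequality and a union bound give the upper bound $C\sqrt r\,n^{2/r}$ at all nodes with probability at least $1-1/n$. The second choice of $r$ yields (4). ∎

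**The spectrum.** Put $\vartheta=2/(\zeta_0\sqrt d)$. On $\mathcal G$,

$$
N=d^{-1/2}\Lambda^{-1/2}H\Lambda^{-1/2}+d^{-1}\Lambda^{-1/2}\bar A\Lambda^{-1/2}.
$$

The first term has norm at most $\vartheta/8$. The second is positive semidefinite of rank two, with second eigenvalue at least $c_0\gamma$. By Weyl's inequality, the second largest eigenvalue $\lambda$ of $N$ satisfies $\lambda\ge c_0\gamma/2\ge2\vartheta$, and all later eigenvalues lie in $[-\vartheta/8,\vartheta/8]$.

Let $v\perp D^{1/2}\mathbf 1$ be a unit eigenvector for $\lambda$, and let $\Pi$ be the projection onto the later eigenvectors. Then

$$
\widehat A^k=\lambda^kvv^\top+N^k\Pi\qquad(k\ge1). \tag{5}
$$

**Lemma B.4 (The remaining eigenvectors).** *With high probability, for all $k\ge1$,*

$$
\|N^k\Pi\mathbf 1\|\le C\vartheta^k\sqrt{n/d},\qquad \|N^k\Pi\mathbf 1\|_\infty\le CL\vartheta^k/\sqrt d,\qquad \|N^k\Pi y\|_\infty\le CL\vartheta^k .
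$$

*Proof.* Work on $\mathcal G$, and assume (4) for the five admissible vectors. Let $h_0=\sqrt d\,(I-\Lambda^{1/2})\mathbf 1$. Since $\Pi\Lambda^{1/2}\mathbf 1=0$, we have $\Pi\mathbf 1=\Pi h_0/\sqrt d$. Also $\|h_0\|\le C\sqrt n$, which proves the first bound.

Now let $h\in\{h_0,y\}$, so that $\Lambda^{1/2}h\in\{g,\Lambda^{1/2}y\}$ is admissible. For $|z|=\vartheta$, set

$$
\chi=\Lambda^{-1/2}z(z-N)^{-1}h,\qquad \zeta=\frac1{z\sqrt d}.
$$

Then $\|\chi\|\le C\sqrt n$, $|\zeta|=\zeta_0/2$, and

$$
(\Lambda-\zeta H)\chi=\Lambda^{1/2}h+\frac{\bar A\chi}{zd}.
$$

The last term has the form $\alpha_1\mathbf 1+\alpha_2y$. The equation itself shows that its norm is at most $C\sqrt n$. Since $\mathbf 1\perp y$, this gives $|\alpha_1|,|\alpha_2|\le C$. Therefore

$$
\chi=Q\Lambda^{1/2}h+\alpha_1Q\mathbf 1+\alpha_2Qy
$$

satisfies $\|\chi\|_\infty\le CL$. The other two bounds follow from

$$
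N^k\Pi h=\frac1{2\pi i}\oint_{|z|=\vartheta}z^{k-1}\Lambda^{1/2}\chi\,dz.\qquad∎
$$

Put $\zeta_*=2/(c_0\gamma\sqrt d)$. Then $d^{-1/2}\le\zeta_*\le C/\sqrt{\log n}$.

**Lemma B.5 (Cancellation between the classes).** *For $h\in\{g,H\mathbf 1\}$, let $F_h(\zeta)=h^\top Q(\zeta)y$. Then*

$$
F_h(0)=O_P(\sqrt n),\qquad \sup_{|\zeta|\le\zeta_*}|F_h(\zeta)-F_h(0)|=O_P(\zeta_*\sqrt n).
$$

*Proof.* Fix $|\zeta|\le\zeta_0$. A permutation that exchanges $S$ and $T$ preserves $\bar A$ and the law of $A$, and it changes the sign of $F_h$. Hence $\mathbb EF_h=0$.

Flip the pair $\{i,j\}$, and use primes for the new objects. Suppose first that $\|H\|\le C_0-1$, so that both graphs lie in $\mathcal E$. The vector $h'-h$ is supported on $\{i,j\}$. The matrix $E=(\Lambda'-\zeta H')-(\Lambda-\zeta H)$ is supported on $\{i,j\}^2$. All entries of both are $O(d^{-1/2})$.

Let $x=Qy$, $x'=Q'y$ and $w=Qh$. From $x'-x=-Q'Ex$ we get $|x_i'|+|x_j'|\le C(|x_i|+|x_j|)$. Also

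$$
F_h'-F_h=(h'-h)^\top x'-w^\top Ex'.
$$

Consequently

$$
|F_h'-F_h|\le Cd^{-1/2}\big(1+|w_i|+|w_j|\big)\big(|x_i|+|x_j|\big).
$$

On the complementary event, which has probability at most $n^{-10}$, we use $|F_h|+|F_h'|\le Cn$. Lemma B.3 with $r=4$ now gives $\mathbb E|F_h'-F_h|^2\le C/d$. By Theorem A.3,

$$
\mathbb E|F_h(\zeta)|^2\le Cn^2p/d\le Cn .
$$

By Cauchy's formula, the $j$th Taylor coefficient of $F_h$ has $L^2$ norm at most $C\sqrt n\,\zeta_0^{-j}$. Summing over $j\ge1$ with weights $\zeta_*^j$ completes the proof. ∎

**Lemma B.6.** *For $h\in\{\mathbf 1,y\}$, with high probability,*

$$
\sup_{0\le\zeta\le\zeta_*}\|Qh-h\|\le C\zeta_*\sqrt n,\qquad \sup_{0\le\zeta\le\zeta_*}\|\zeta H(Qh-h)\|_\infty=o(1).
$$

*Proof.* Work on $\mathcal G$. The first bound follows from $Qh-h=Q\big((I-\Lambda)h+\zeta Hh\big)$ and $\|(I-\Lambda)h\|=\|H\mathbf 1\|/\sqrt d$.

For the second bound, the derivative of $\zeta H(Qh-h)$ in $\zeta$ has norm at most $C\sqrt n$. It therefore suffices to treat a grid of mesh $1/n$. Fix a grid point and a node $u$, and put $x=Qh$ and $M=1+\|x\|_\infty\le C\sqrt n$.

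Apply (2) with $U=\emptyset$. Its first term vanishes, and $Y\le C(M+\|\tilde x-x'\|)/\sqrt d$. Hence $\|\tilde x-x'\|\le C\zeta_*M$. The vector $w=x'-\tilde h$ is independent of the edges at $u$, and on $\mathcal G$ it satisfies

$$
\|w\|_\infty\le CM,\qquad \|w\|\le C\zeta_*\sqrt n .
$$

Apply Lemma A.4 conditionally on $w$, with $b=1+\|w\|_\infty$ and $t=\gamma s$, where $s=\frac12\log\log n$. With high probability, simultaneously for all nodes and grid points,

$$
\zeta_*\Big|\sum_{i\neq u}H_{ui}w_i\Big|\le\frac{CM\log n}{s\gamma^2d}+C\zeta_*^2se^{s}=o(M).
$$

Replacing $w$ by $x-h$ and restoring the diagonal term costs another $o(M)$. Thus $\|\zeta H(x-h)\|_\infty=o(M)$.

Finally, $\Lambda x=h+\zeta Hh+\zeta H(x-h)$, and $\|\zeta Hh\|_\infty\le C$ by Lemma B.1(b). This gives $M\le C+o(M)$, so $M\le C$. ∎

**Lemma B.7 (The class eigenvector).** *The sign of $v$ can be chosen so that the following hold.*

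- (a) *With high probability, $\lambda=(1+o(1))\gamma$, $\langle v,y\rangle=(1+o(1))\sqrt n$, and $y_uv_u\ge c/\sqrt n$ for all $u$.*
- (b) *The estimate (Key) holds. In particular, $\langle v,\mathbf 1\rangle/\tau$ converges in law to $\mathcal N(0,1)$, where $\tau^2=np(1-p)/(4d^2)\asymp1/d$.*

*Proof.* Work on $\mathcal G$. Let $f$ be a nonzero multiple of $D^{-1/2}v$, and put $\zeta=1/(\lambda\sqrt d)\le\zeta_*$. The equation $Af=\lambda Df$ becomes

$$
(\Lambda-\zeta H)f=\alpha\mathbf 1+\alpha'y,\qquad \alpha'=\frac{\gamma\langle y,f\rangle}{\lambda n},
$$

for some real $\alpha$. Since $\langle\Lambda\mathbf 1,f\rangle=0$, pairing with $\mathbf 1$ gives

$$
\alpha n=-\zeta\langle H\mathbf 1,f\rangle. \tag{6}
$$

Hence $|\alpha|\le C\zeta(|\alpha|+|\alpha'|)$, which forces $\alpha'\ne0$. Rescale $f$ so that $\alpha'=1$, and take $v=D^{1/2}f/\|D^{1/2}f\|$. Then

$$
f=Qy+\alpha Q\mathbf 1,\qquad |\alpha|\le C\zeta_* .
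$$

By Lemma B.6, $\|f-y\|\le C\zeta_*\sqrt n$. Together with $\|(\Lambda-I)\mathbf 1\|\le C\sqrt{n/d}$, this gives $\|D^{1/2}f\|\sim\sqrt{nd}$ and $\langle v,y\rangle\sim\sqrt n$. The identity $\alpha'=1$ gives $\lambda\sim\gamma$.

*Part (a).* We have $\Lambda f=y+\alpha\mathbf 1+\zeta Hf$. Lemma B.6 and Lemma B.1(b) give $\|\zeta H(f-y)\|_\infty=o(1)$. Also $\zeta Hy=Ay/(\lambda d)-(\gamma/\lambda)y$. Therefore

$$
\Big\|\Lambda f-\frac{Ay}{\lambda d}\Big\|_\infty=o(1).
$$

Lemma B.1(c) and (d) now give $y_uf_u\ge c$, and hence $y_uv_u\ge c/\sqrt n$.

*Part (b).* Equation (6) reads $\alpha n=-\zeta F_{H\mathbf 1}(\zeta)+O(\zeta|\alpha|n)$. By Lemma B.5, $\alpha=O_P(\zeta_*/\sqrt n)$. Using $\langle\Lambda\mathbf 1,f\rangle=0$ and Lemma B.5 once more,

$$
\langle D^{1/2}f,\mathbf 1\rangle=g^\top f=F_g(\zeta)+\alpha\,g^\top Q\mathbf 1=F_g(0)+o_P(\sqrt n).
$$

On $\mathcal E$,

$$
F_g(0)=\sum_uy_u\sqrt d\,\big(\ell(d_u)^{-1/2}-1\big)=-\frac1{2\sqrt d}\sum_uy_ud_u+\sum_uy_u\psi(d_u),
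$$

where $\psi(t)=\sqrt d\,(\ell(t)^{-1/2}-1)+(t-d)/(2\sqrt d)$.

The function $\psi$ is Lipschitz, with $|\psi'(t)|\le C|t-d|\,d^{-3/2}$ almost everywhere. Flipping $\{i,j\}$ thus changes the last sum by at most $Cd^{-3/2}(1+|d_i-d|+|d_j-d|)$. That sum has mean zero by symmetry, and Theorem A.3 bounds its variance by $Cn/d=o(n)$.

Since $\sum_uy_ud_u=2(e(S)-e(T))$, we obtain

$$
\langle D^{1/2}f,\mathbf 1\rangle=\frac{e(T)-e(S)}{\sqrt d}+o_P(\sqrt n).
$$

Dividing by $\|D^{1/2}f\|\sim\sqrt{nd}$ proves (Key). The counts $e(S)$ and $e(T)$ are independent $\operatorname{Bin}\big(\binom{n/2}2,p\big)$ variables. Their difference is asymptotically normal with variance $(1+o(1))n^2p(1-p)/4$. ∎

The last lemma is used for the lower bound and needs only $p>q$ and $d\ge\log n$. By Lemma A.4, there is $\Delta=Cd$ such that all degrees are at most $\Delta-1$ with probability at least $1-n^{-8}$.

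**Lemma B.8 (Averages of overlapping views).** *Let $k\ge1$ and $\delta=14k\Delta^k/n$. For each $u$, let $f_u\in[-1,1]$ be a measurable function of the depth-$k$ view of $u$. Then*

$$
\operatorname{Var}\Big(\frac1n\sum_uf_u\Big)\le2\sqrt\delta .
$$

*Proof.* We may assume $\delta\le1/4$. A configuration $W$ consists of one independent coordinate for each pair (its edge indicator) and one for each singleton (its mark). Let $B_u(W)$ be the ball of radius $k$ around $u$.

**A resampling chain.** Let $P_u$ be the Markov operator that keeps the coordinates meeting $B_u(W)$ and resamples all the others. For each set $B$, the event $\{B_u=B\}$ is determined by the coordinates meeting $B$. So $P_u$ is the conditional expectation given the kept coordinates, and $P_uf_u=f_u$. Hence $K=\frac1n\sum_uP_u$ is a positive semidefinite Markov operator that preserves the law of $W$.

Let $F=\frac1n\sum_u(f_u-\mathbb Ef_u)$ and $V=\mathbb EF^2$, and assume $V>0$. In $L^2$,

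$$
V=\frac1n\sum_u\langle f_u-\mathbb Ef_u,P_uF\rangle\le\frac1n\sum_u\|P_uF\|_{L^2}\le\langle F,KF\rangle^{1/2}.
$$

Jensen's inequality for the spectral measure of $K$ gives, for every integer $t\ge1$,

$$
V^{t}\le\Big(\frac{\langle F,KF\rangle}V\Big)^t\le\frac{\langle F,K^tF\rangle}V. \tag{7}
$$

Run two copies $W_s,W'_s$ of the chain from independent stationary starts. At each step use the same uniform root and the same fresh configuration in both copies. Since $W_t'$ is independent of $W_0$, and $F$ has mean zero and range of length at most $2$,

$$
\langle F,K^tF\rangle=\mathbb E\big[F(W_0)\big(F(W_t)-F(W_t')\big)\big]\le4\,\mathbb P(W_t\ne W_t'). \tag{8}
$$

**One step contracts.** Fix the two current configurations $W,W'$ and the fresh configuration $W^*$. Suppose all three have maximum degree at most $\Delta-1$, so their balls of radius $j$ have at most $\Delta^j$ nodes. Let $\mathcal D$ be the set of coordinates where $W$ and $W'$ differ. For a uniform root $u$, put $B=B_u(W)$ and $B'=B_u(W')$. A coordinate that differs after the step is of one of two kinds.

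*It belongs to $\mathcal D$ and meets $B\cap B'$.* The expected number of these is at most $2\Delta^k|\mathcal D|/n$.

*It meets $B\triangle B'$.* It must then be a singleton, or an edge of $W$, $W'$ or $W^*$. There are at most $3\Delta|B\triangle B'|$ such coordinates.

If $x\in B\setminus B'$, a shortest $W$-path from $u$ to $x$ uses an edge of $\mathcal D$. For some $0\le j<k$, the root lies within distance $j$ of one endpoint of that edge, and $x$ lies within distance $k-1-j$ of the other. So there are at most $2k\Delta^{k-1}|\mathcal D|$ such pairs $(u,x)$. The same bound holds for $B'\setminus B$. Hence $\mathbb E|B\triangle B'|\le4k\Delta^{k-1}|\mathcal D|/n$.

Adding the two kinds, the expected number of differences after the step is at most $\delta|\mathcal D|$.

**Conclusion.** Every configuration in the coupling has the stationary law, so each violates the degree bound with probability at most $n^{-8}$. There are at most $n^2$ coordinates. Therefore

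$$
\mathbb P(W_t\ne W_t')\le n^2\delta^t+3tn^{-8}.
$$

Choose $t=\lceil6\log n/\log(1/\delta)\rceil$. Since $1/n\le\delta\le1/4$, we have $6\le t\le C\log n$, $n^2\delta^t\le\delta^{2t/3}$, and $3tn^{-8}\le n^{-5}\le\delta^{2t/3}$. By (7) and (8), $V^{t+1}\le8\delta^{2t/3}$. Hence $V\le8^{1/7}\delta^{4/7}\le2\sqrt\delta$. ∎

## Appendix C Proofs of Main Theorems

### C.1 Proof of Theorem 4.3

We have $\lambda/\vartheta\ge c'\gamma\sqrt d$ for a constant $c'>0$. Choose $c=\min\{1,c'^2/4\}$. Any $k$ with $(c\gamma^2d)^k\ge n$ satisfies $k\ge\log n/\log d$, so $L\le2^k\sqrt{\log n}$. For these $k$,

$$
\Big(\frac\vartheta\lambda\Big)^k\le(c\gamma^2d)^{-k/2},\qquad L\Big(\frac\vartheta\lambda\Big)^k\le\sqrt{\log n}\,(c\gamma^2d)^{-k/2}. \tag{9}
$$

By Lemma B.7(b), with high probability $\langle v,\mathbf 1\rangle$ has the sign of $e(T)-e(S)$ and $|\langle v,\mathbf 1\rangle|\ge\omega_n^{-1/4}d^{-1/2}$. By (5),

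$$
\widehat A^k\mathbf 1=\lambda^k\langle v,\mathbf 1\rangle v+N^k\Pi\mathbf 1 .
$$

By Lemma B.7(a), every coordinate of the first term has the claimed sign, and its modulus is at least a constant times $\lambda^k\omega_n^{-1/4}/\sqrt{nd}$.

In case (1), Lemma B.4 and (9) bound every coordinate of the second term by $C\lambda^k\omega_n^{-1/2}/\sqrt{nd}$. So no sign changes.

In case (2), compare the same lower bound with $\|N^k\Pi\mathbf 1\|^2\le C\vartheta^{2k}n/d$. The number of changed signs is at most

$$
Cn^2\omega_n^{1/2}(\vartheta/\lambda)^{2k}\le Cn\,\omega_n^{-1/2}=o(n).
$$

The events used do not depend on $k$, so both conclusions hold simultaneously at all the stated depths. ∎

### C.2 Proof of Theorem 4.5 and Corollary 4.6

Let $\delta$ be as in Lemma B.8. Then $\delta\le(Cd)^k/n$, and we may assume $\delta<1$. Permutations that preserve or exchange the classes preserve the law of the marked graph, and they act transitively on the nodes. So all the scores $\phi_u$ have the same distribution function $\Gamma$.

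Let $\Gamma_S$ and $\Gamma_T$ be the empirical distribution functions of the scores in the two classes. The accuracy equals

$$
\frac12+\frac12\sup_\theta|\Gamma_S(\theta)-\Gamma_T(\theta)|.
$$

Put $M=\lceil\delta^{-1/6}\rceil$, and let $\theta_j=\inf\{\theta:\Gamma(\theta)\ge j/M\}$ for $1\le j<M$. By monotonicity,

$$
\sup_\theta|\Gamma_S(\theta)-\Gamma(\theta)|\le\frac1M+\max_j\max\big\{|\Gamma_S(\theta_j)-\Gamma(\theta_j)|,\ |\Gamma_S(\theta_j-)-\Gamma(\theta_j-)|\big\}.
$$

Apply Lemma B.8 to the indicators of $\{\phi_u\le\theta_j\}$ or $\{\phi_u<\theta_j\}$ on $S$, with $f_u=0$ on $T$. Each of the at most $2M$ differences has mean zero and variance at most $8\sqrt\delta$. Hence

$$
\mathbb E\sup_\theta|\Gamma_S-\Gamma|\le\frac1M+\big(16M\sqrt\delta\big)^{1/2}\le C\delta^{1/6}.
$$

The same bound holds for $T$, which proves the theorem.

Under the assumptions of the corollary, both $c\gamma^2d$ and $Cd$ equal $d^{1+o(1)}$. At the larger depths, $(c\gamma^2d)^k$ exceeds $n$ by a fixed power of $n$, and Theorem 4.3 applies. At the smaller depths, $(Cd)^k$ falls below $n$ by a fixed power of $n$, and Theorem 4.5 applies. ∎

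### C.3 Proof of Theorem 4.7

Write $x=Xw=\mu_0\mathbf 1+\rho y+\sigma\xi$, where $\xi$ is a standard Gaussian vector independent of the graph. The variable $\langle v,\xi\rangle$ is standard normal and independent of the graph. By Lemma B.7,

$$
\langle v,x\rangle=(1+o_P(1))\rho\sqrt n+\Sigma Z_n,
$$

where $Z_n$ converges in law to $\mathcal N(0,1)$. Let $\iota=\operatorname{sign}\langle v,x\rangle$. By passing to subsequences along which $\rho\sqrt n/\Sigma$ converges in $[-\infty,\infty]$, we obtain

$$
\mathbb P(\iota=1)=\Phi(\rho\sqrt n/\Sigma)+o(1),
$$

and also $|\langle v,x\rangle|\ge\omega_n^{-1/4}(|\rho|\sqrt n+\Sigma)$ with high probability.

Given a graph in $\mathcal G$, each coordinate of $N^k\Pi\xi$ is Gaussian with standard deviation at most $(\vartheta/2)^k$. It exceeds $\vartheta^k\sqrt{\log n}$ in modulus with probability at most $2n^{-4^k/2}$. The sum of these probabilities over all nodes and all $k\ge1$ is $o(1)$.

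Combine this with Lemma B.4 and the bound $\sigma+|\mu_0|/\sqrt d\le C\Sigma$. With high probability, for all $k$,

$$
\|N^k\Pi x\|_\infty\le CL\vartheta^k(|\rho|+\Sigma).
$$

For $k$ as in Theorem 4.3(1), inequality (9) bounds the right side by $C\lambda^k\omega_n^{-1/2}(|\rho|+\Sigma)/\sqrt n$. By Lemma B.7(a), this is smaller than every coordinate of $\lambda^k\langle v,x\rangle v$ in modulus. Equation (5) then gives $\operatorname{sign}(\widehat A^kx)=\iota\,y$. ∎
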